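# The Burden of Interactive Alignment with Memory: A Minority Needs Half the Algorithm's Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Shirali (NeurIPS 2025) asks how far ahead users must plan to steer an engagement-maximizing algorithm away from tempting content. In a two-item game with memoryless user strategies, the required horizon is independent of the algorithm's horizon $\tau_A$, and a costly signal shortens it. We determine what happens when users' commitments may depend on the session so far.

We keep the two items and the assumption that users always accept their favorite item. The algorithm makes the first recommendation, and the users with inconsistent preferences form an engagement-weighted minority. For every such population and every finite menu of signals, the shortest user horizon that supports an equilibrium with $O(1)$ regret is $(1/2+O(1/\log\tau_A))\,\tau_A$ as $\tau_A\to\infty$. Above this threshold, there is an equilibrium in which minority users see the tempting item once. Below it, every equilibrium has regret $\Omega(\tau_A/\log\tau_A)$, and every equilibrium in deterministic strategies has infinite regret. For an explicit family of games, we also construct equilibria in which minority users trade their entire distant future for a better first recommendation.

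## 1 Introduction

An algorithm that maximizes engagement learns to offer what users find hard to leave. A strategic user can resist by declining such content, but only if she values the future enough. Shirali [1] calls the necessary planning horizon the *burden of alignment*. For a user who prefers item $b$ but is tempted by item $a$, the critical horizon in [1] is
$$\frac{r(b)}{r(b)-r(a)},\tag{1}$$
where $r$ is her reward. A cheap signal, such as a click, lowers it further.

Expression (1) is reassuring because it does not grow with the algorithm's foresight. However, it is derived for users who respond to an item in the same way at every step, while the algorithm may use the whole history. **We ask whether this guarantee can be extended to users who also remember the session.**

**Our setting and model.** We use the two-item Stackelberg game of [1] under algorithmic entry. Each user type commits to a strategy, and a Bayesian algorithm best responds. We allow arbitrary history-dependent, randomized strategies and any finite menu of signals, including free ones. As in [1], users always accept their favorite item. We study populations in which the users with inconsistent preferences are a minority (Assumption 2), so that (1) is their burden without memory or signals.

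**Our results.** The guarantee does not extend. Let $\tau_H$ and $\tau_A$ be the horizons of the users and the algorithm. For every instance in our setting, the following hold when $\tau_A$ is large.

- If $\tau_H$ is slightly below $\tau_A/2$, or smaller, then every equilibrium has regret $\Omega(\tau_A/\log\tau_A)$. The regret is infinite if strategies are deterministic (Theorem 5.1).
- If $\tau_H$ is slightly above $\tau_A/2$, or larger, then some equilibrium shows the tempting item to each minority user exactly once (Theorem 5.2).

The constant $1/2$ does not depend on the rewards, the engagement lengths, the population, or the signals. We also give a family of games with explicit equilibria in which minority users eventually consume only the tempting item (Theorem 5.4).

The cause is that memory lets a user make promises. She can offer to accept tempting content later in exchange for better content now. A patient algorithm values this promise much more than it costs her.

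**Additional related work.** The idea that unequally patient players gain by trading payoffs across time is due to Lehrer and Pauzner [2], and it drives our results. We determine when this trade rules out alignment in a game with several leaders whose identity is hidden from the follower. The threshold turns out to lie at half the follower's horizon rather than at equal patience. Appendix A reviews other related work.

## 2 Model

A session is an infinite sequence of steps with one user. At each step, the algorithm recommends an item in $\{a,b\}$ and the user responds.

### 2.1 Model of human users

The user's type $\theta$ is drawn from a finite set $\Theta=\Theta_1\cup\Theta_2$ with probabilities $\lambda_\theta>0$. Both parts are nonempty. The favorite item $s^*_\theta$ is $b$ for *type 1* users ($\theta\in\Theta_1$) and $a$ for *type 2* users ($\theta\in\Theta_2$).

Engaging with $s$ gives reward $r_\theta(s)\ge0$. The favorite has the larger reward, by a gap $\Delta_\theta>0$. An engagement has expected length $\ell_\theta(s)$, written $1/\alpha_\theta(s)$ in [1]. We scale lengths to lie in $(0,1]$. Item $a$ is the tempting one:
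$$d_\theta:=\ell_\theta(a)-\ell_\theta(b)>0\qquad\text{for all }\theta.$$

A *response* consists of a decision to engage or refuse, together with at most one signal from a finite menu $Z$. The menu may be empty, and signals have nonnegative costs. A response is *plain* if the user engages and sends no signal. Any other response is a *protest*.

**Assumption 1.** Every user responds plainly to her favorite item.

This is the first clause of Assumptions 1 and 2 in [1]. We do not impose their remaining clauses, which restrict the values of memoryless probabilities.

A *mismatch* is a step at which the user is shown her other item. Her *loss* at a step is $r_\theta(s_\theta^*)$ minus her reward net of signal costs. The loss is zero on her favorite and $\Delta_\theta$ on a mismatch with a plain response. The cheapest protest has loss
$$\kappa_\theta:=\min\Big\{r_\theta(s^*_\theta),\ \Delta_\theta+\min_{z\in Z}\mathrm{cost}(z)\Big\}\ge\Delta_\theta .$$
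The user minimizes her expected total loss $L_\theta$, discounted by $\gamma_H\in(0,1)$.

### 2.2 Model of algorithm

The algorithm observes responses, but not types or lengths. It maximizes expected engagement length, discounted by $\gamma_A\in(0,1)$.

It is convenient to subtract $\ell_\theta(s^*_\theta)$ from its payoff at each step. We call the difference the *surplus*. It lies in $[-1,1]$ and is positive only when a type 1 user engages with $a$. Define
$$B:=\sum_{\theta\in\Theta_1}\lambda_\theta\ell_\theta(b),\qquad A:=\sum_{\theta\in\Theta_2}\lambda_\theta\ell_\theta(a),\qquad D_i:=\sum_{\theta\in\Theta_i}\lambda_\theta d_\theta .$$

**Assumption 2 (Minority).** $\sum_{\theta\in\Theta_1}\lambda_\theta\ell_\theta(a)<D_2$. Equivalently, $B+D_1<D_2$.

For given lengths, this holds whenever type 1 users are a small enough share of the population. Both assumptions are in force throughout.

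An *instance* consists of all the data above except the discount factors. The horizons are $\tau_H:=1/(1-\gamma_H)$ and $\tau_A:=1/(1-\gamma_A)$. Define $k$ by $\gamma_H=\gamma_A^k$. Standard bounds on the logarithm and Bernoulli's inequality give
$$k\le\frac{\tau_A}{\tau_H-1},\qquad\text{and}\qquad k\ge\frac{\tau_A}{\tau_H}\ \text{ if }\tau_H\le\tau_A.\tag{2}$$

## 3 Strategies and equilibria

A *history* is a finite sequence of item–response pairs. A user's strategy maps each history and current item to a distribution over responses. Private coin tosses can be represented in this form by conditioning on her earlier responses.

Let $w_\theta(h)$ be the product of the probabilities that $\theta$ assigns to the responses in $h$. Her *mass* at $h$ is $\lambda_\theta w_\theta(h)$. Let $X(h)$ be the largest discounted continuation surplus from $h$, with types weighted by these unnormalized masses.

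The algorithm knows the strategy profile and recommends an optimal item at every history of positive mass. Ties are broken by an arbitrary fixed rule that assigns an item to each history. A profile is an *equilibrium* if no type can lower $L_\theta$ by changing her strategy, given that the algorithm best responds to the change.

We measure regret by
$$R:=\mathbb E\big[\mathbf 1\{\theta\in\Theta_1\}\cdot(\text{total number of mismatches})\big].$$
Up to constant factors, this is the expected undiscounted loss of type 1 users. The aligned equilibria of [1] have $R\le1$. Accordingly, we fix any constant $M\ge1$ and define the *burden of alignment* as the infimum of the horizons $\tau_H$ at which some equilibrium has $R\le M$.

## 4 Characterizing equilibria: Algorithm's best response

The algorithm can always use the following *fallback*: recommend $a$ until the next protest, then recommend $b$ forever. Under this policy, type 2 users yield zero surplus and each type 1 user refuses at most once. Hence
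$$X(h)\ge-B\qquad\text{for every profile and every history }h.\tag{3}$$

The *plain path* $p=(p_1,p_2,\dots)$ is the sequence of items recommended when all responses are plain. By Assumption 1, type 1 users can leave this path only at an $a$, and type 2 users only at a $b$. The algorithm does not put $b$ on the plain path for free.

**Lemma 4.1 (The first $b$ must be paid for).** *Suppose the first $b$ on $p$ is at step $i+1$. Count the later mismatches of type 1 users who followed $p$ through that step, discounted by $\gamma_A$ to step $i+1$. The expected count is at least $D_2-B>0$. In particular, $p$ contains an $a$.*

Conversely, a user can pay the algorithm to follow a course of her choosing. A *script* is a sequence of $n\ge0$ item–response pairs in which every response to $b$ is plain. Let $K_\theta$ be the discounted loss of $\theta$ along the script. Its *residual mass* after $h$ is the total type 2 mass at the history formed by $h$ and then the script.

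**Lemma 4.2 (Price of a script).** *Let $k\ge1$ and $\tau_A\ge2$. In an equilibrium, suppose $\theta\in\Theta_1$ reaches a history $h$ with probability one. Let $L_\theta(h)$ be her continuation loss. Let $P(h)$ be the mass-weighted, $\gamma_A$-discounted expected number of type 1 mismatches from $h$ on. For every script of length $n$ and residual mass $\mu$,*
$$L_\theta(h)\le K_\theta+\tau_H\left(\frac{C\,(P(h)+n+1+\mu\tau_A)}{\tau_A}\right)^{k},$$
*where $C$ depends only on the instance.*

The user pays by promising to accept $a$ forever, starting at a distant date. The lemma allows for any competing offers by other types, on or off the equilibrium path. All proofs are in Appendix C.

## 5 Characterizing equilibria: User's best response

Below, $C_0$ is a sufficiently large constant and $c>0$ is a sufficiently small one. These constants, and the meaning of "large $\tau_A$", depend only on the instance.

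**Theorem 5.1 (Below half the horizon).** *Under Assumptions 1 and 2, let $\tau_A$ be large and*
$$\tau_H\le\Big(\frac12-\frac{C_0}{\ln\tau_A}\Big)\tau_A .$$

1. *Every equilibrium has $R\ge c\,\tau_A/\ln\tau_A$.*
2. *If $\tau_H\le\tau_A/\ln\tau_A$, every equilibrium has $R\ge c\,\tau_A$.*
3. *Every equilibrium in deterministic strategies has $R=\infty$.*

**Theorem 5.2 (Above half the horizon).** *Under Assumptions 1 and 2, let $\tau_A$ be large and*
$$\tau_H\ge\Big(\frac12+\frac{C_0}{\ln\tau_A}\Big)\tau_A .$$
*The following profile is an equilibrium. Type 2 users always respond plainly. Type 1 users make their cheapest protest at the first $a$ and refuse every later $a$. In this equilibrium, each type 1 user has exactly one mismatch and type 2 users have none.*

**Corollary 5.3.** *For every instance satisfying Assumptions 1 and 2, the burden of alignment is $(1/2+O(1/\log\tau_A))\,\tau_A$ as $\tau_A\to\infty$.*

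Here is the intuition for the constant. When the majority accepts everything, the algorithm must eventually try $a$ to tell the types apart. A type 1 user can pay to postpone this test. One step of delay is worth about $1/\tau_H$ to her and costs the algorithm a constant. Delivering that constant through a distant promise costs her about $\tau_H\tau_A^{-k}$. When the horizons are comparable, the two amounts balance at $k=2$.

**Regret under equilibrium strategies.** Theorem 5.1 constrains all equilibria but does not construct one. The next result does so when type 2 users get no reward from $b$.

**Theorem 5.4 (An equilibrium with linear regret).** *Under Assumptions 1 and 2, suppose $r_\theta(b)=0$ for all $\theta\in\Theta_2$ and ties are broken toward $b$. Let $\tau_A$ be large and satisfy*
$$D_1\tau_A\gamma_A^N=A-B\tag{4}$$
*for an integer $N$. If $\tau_H\le(1-C_0/\ln\tau_A)\,\tau_A$, there is an equilibrium in which every type 1 user consumes $b$ for $N$ steps and then consumes $a$ forever.*

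For each $N\ge1$, equation (4) has a unique solution $\tau_A$. These solutions tend to infinity, with $N\sim\tau_A\ln\tau_A$. In these games, aligned equilibria appear at about $\tau_A/2$, but equilibria with linear regret persist up to $(1-o(1))\tau_A$.

## 6 Costly signaling does not reduce the leading-order burden

Without memory, a sufficiently cheap signal multiplies the burden by a constant smaller than one [1]. Corollary 5.3 applies to every menu, including the empty one, so this benefit disappears.

**Corollary 6.1.** *Fix an instance satisfying Assumptions 1 and 2, with any finite menu of signals. The ratio of its burden to the burden without signals tends to $1$ as $\tau_A\to\infty$.*

A signal can still lower the loss $\kappa_\theta$ that a user pays in an aligned equilibrium. However, even a free signal leaves her with one mismatch. The wish to postpone that mismatch is what makes her sell her future engagement, and its exact cost affects only the lower-order term.

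## 7 Discussion

The guarantee (1) relies on users being unable to make promises. Even four memory states can upset it. Consider the aligned memoryless equilibrium without signals, and let one type 1 user change her strategy as follows. If the session opens with $b,a$, she accepts everything with probability $q=2A/(\gamma_A\lambda_\theta d_\theta\tau_A)$. In all other cases she refuses $a$.

Opening with $b$ and then using the fallback now yields surplus at least $A-B>0$. Every opening other than $b,a$ yields at most zero. Her loss becomes at most $\gamma_H(r_\theta(b)+q\Delta_\theta\tau_H)$, which is below $r_\theta(b)$ whenever $\tau_H\le c\sqrt{\tau_A}$.

Our results have three main limitations.

- The lower bound uses binding commitments and Assumption 1, both inherited from [1]. If the majority could threaten to boycott its own favorite, it could outbid the minority, and our proof would fail.
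- For randomized strategies, we prove that regret grows with $\tau_A$. We do not exclude equilibria in which it is very large but finite.
- Below the threshold, we prove that an equilibrium exists only for the games of Theorem 5.4. Other games may have none.

## A Extensive review of related work

The game and the notion of burden come from Shirali [1], who builds on the model of inconsistent preferences of Kleinberg et al. [3]. Haupt et al. [4] and Cen et al. [5] study users who respond strategically to a platform's algorithm.

Lehrer and Pauzner [2] show that unequal discounting creates gains from favoring the impatient player early and the patient player late. Ray [6] and Opp and Zhu [7] study the timing of payoffs in self-enforcing contracts. Agranov et al. [8] observe intertemporal trades in laboratory experiments. The payment in Lemma 4.2 and the outcome in Theorem 5.4 are trades of this kind.

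Collina et al. [9] show that history-dependent commitment can raise a single leader's payoff in a repeated game. Several principals bidding to influence one agent are the subject of Bernheim and Whinston [10]. In our game, only one leader is present in a session, the follower must learn which one, and payments are made through the same actions that reveal her identity.

## B Additional statements

Set
$$\eta:=\min_\theta\frac{\Delta_\theta}{2\kappa_\theta}\le\frac12,\qquad W:=\lfloor\eta\tau_H\rfloor,\qquad n_0:=\Big\lceil\max_\theta\frac{2(|\Theta|+1)\,r_\theta(s^*_\theta)}{\Delta_\theta}\Big\rceil .$$
Then $\gamma_H^j\ge1-\eta\ge1/2$ for all $j\le W$.

An item is *frequent* if it occurs on $p$ at least $n_0$ times in the $W$ steps that begin with its first occurrence. The path $p$ is *sparse* if fewer than $n_0$ of its first $W$ items are $a$. If $a$ is not frequent, then $p$ is sparse. If $p$ is sparse and $W\ge2n_0$, then $b$ is frequent.

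**Lemma B.1.** *Discount a user's losses to her first mismatch. The following hold on every realization.*

1. *If her first protest comes within $W$ steps of that mismatch, her loss through that protest is at least $\kappa_\theta$.*
2. *If her non-favorite item is frequent, her first $n_0$ mismatches (or all of them, if there are fewer) cost at least $\kappa_\theta$. They cost at least $\kappa_\theta+\Delta_\theta/2$ if she responds plainly to the first.*

**Lemma B.2.** *In an equilibrium, suppose $p$ is sparse and $W\ge2n_0$. Let $i<n_0$ be the number of $a$'s before its first $b$. Each type 2 user responds plainly to that $b$ with probability at most $Ci/\tau_H$, where $C$ depends only on the instance.*

**Lemma B.3.** *Let $x_0,x_1,\ldots\in[0,1]$, $P=\sum_t\gamma_A^tx_t$, and $Q=\sum_t\gamma_H^tx_t$. Suppose $\gamma_H\ge\gamma_A^{j}$ for a real $j>1$. Then:*

1. *$Q\ge P^j/S^{\,j-1}$ for every positive $S\ge\sum_tx_t$.*
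2. *$Q\ge\tau_A\,(P/(2\tau_A))^j$.*

## C Missing proofs

The constants $c>0$ and $C\ge1$ may change from line to line. Unless they appear in a final conclusion, they depend only on the instance and not on $C_0$. We choose $C_0$ after them and then take $\tau_A$ large.

### Proof of Lemma 4.1

After $i$ plain responses to $a$, every type 2 user has her full mass. Recommending $b$ there gives immediate surplus at most $-D_2$. By (3), the total continuation surplus is at least $-B$. The difference can come only from later type 1 mismatches, each of which gives at most $1$.

If $p$ contained no $a$, type 1 users would have no mismatches, contradicting this bound. ∎

### Proof of Lemma 4.2

Put
$$\Gamma:=n+1+\mu\tau_A,\qquad x:=\frac{P(h)+2\Gamma}{\lambda_\theta d_\theta\tau_A}.$$
If $x\ge1/2$, the claim holds for large $C$ because the loss per step is bounded.

Otherwise, $\gamma_A^n\ge1-n/\tau_A\ge1-x>x$. Let $N\ge n$ be the largest integer with $\gamma_A^N>x$. Then $\gamma_A^N\le2x$. Extend the script to length $N$ with pairs $(b,\text{plain})$. Let $h_j$ be $h$ followed by the first $j$ pairs. Throughout this proof, surplus is discounted to the first step after $h$.

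*The cost of following the script.* Consider the policy that recommends the scripted items while the responses match. It switches to the fallback after a different response, or at $h_N$. Whatever the type 1 strategies are, the expected negative part of its surplus is at most $\Gamma$:

- The first $n$ steps contribute at most $n$.
- In the extension, only type 2 users give negative surplus, and they contribute at most $\mu\tau_A$.
- All the fallback branches together contribute at most $1$.

The same bound holds if the policy starts at any $h_j$.

In the equilibrium, the algorithm could use this policy until $h_j$ and act optimally from there. Also $X(h)\le P(h)$, since only type 1 mismatches give positive surplus. Therefore
$$\gamma_A^jX(h_j)\le X(h)+\Gamma\le P(h)+\Gamma.\tag{5}$$

*The deviation.* Type $\theta$ changes her strategy only from $h$ on. She gives the scripted responses as long as the algorithm follows the script. From $h_N$ on, she always responds plainly.

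If the algorithm departs from the script at $h_j$, she tosses a coin. With probability equal to her original weight $w_\theta(h_j)$, she continues with her original strategy. Otherwise she refuses every $a$.

After such a departure, the algorithm faces the original masses and strategies at $h_j$, plus extra mass that never gives positive surplus. By (5), departing is worth at most $P(h)+\Gamma$.

If the algorithm instead uses the policy above, then $\theta$ engages with $a$ forever from $h_N$ on. This is worth at least
$$\lambda_\theta d_\theta\tau_A\gamma_A^N-\Gamma>P(h)+\Gamma.$$
So the scripted item is strictly optimal at every $h_j$ with $j<N$. The value at $h$ has increased and all other branches are unchanged, so the algorithm still leads $\theta$ to $h$.

Her new continuation loss is at most
$$K_\theta+\Delta_\theta\tau_H\gamma_H^N\le K_\theta+\Delta_\theta\tau_H(2x)^k.$$
In equilibrium, this is at least $L_\theta(h)$. ∎

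### Proofs of Lemmas B.1–B.3

*Lemma B.1.* A protest at the first mismatch costs at least $\kappa_\theta$. A plain response followed by a protest within $W$ steps costs at least
$$\Delta_\theta+(1-\eta)\kappa_\theta\ge\kappa_\theta+\Delta_\theta/2.$$
This proves part 1. For part 2, note that the user stays on $p$ until her first protest. The only remaining case is that her first $n_0$ mismatches all receive plain responses. These cost at least $n_0\Delta_\theta/2\ge\kappa_\theta+\Delta_\theta/2$. ∎

*Lemma B.2.* A type 2 user can commit to her cheapest protest against every $b$. After one such protest, only type 2 users have positive mass, so the algorithm recommends $a$ forever. Hence $L_\theta\le\kappa_\theta$ in equilibrium.

Suppose she responds plainly to the first $b$ with probability $q$. Since $b$ is frequent, Lemma B.1 gives $L_\theta\ge\gamma_H^i(\kappa_\theta+q\Delta_\theta/2)$. Thus $q\le(2\kappa_\theta/\Delta_\theta)(\gamma_H^{-i}-1)\le Ci/\tau_H$. ∎

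*Lemma B.3.* Hölder's inequality gives $P\le S^{1-1/j}(\sum_t\gamma_A^{jt}x_t)^{1/j}$, which proves part 1. For part 2, the indices with $\gamma_A^t\le P/(2\tau_A)$ contribute at most $P/2$ to $P$. At every other index, $\gamma_H^t\ge\gamma_A^t\,(P/(2\tau_A))^{j-1}$. ∎

### Proof of Theorem 5.1

Let $h$ be the history on $p$ just before its first $a$. It exists by Lemma 4.1, and every type 1 user reaches it with probability one.

**Short horizons: $\tau_H\le\tau_A/\ln\tau_A$.** Fix $\theta\in\Theta_1$ and let $j=\lceil\tau_H\ln(2\kappa_\theta/\Delta_\theta)\rceil$. Use the script of $j$ copies of $b$, followed by $a$ with her cheapest protest. It has $K_\theta\le\Delta_\theta/2$. Its residual mass is zero, because type 2 users never protest against $a$.

Since $L_\theta(h)\ge\Delta_\theta$, Lemma 4.2 gives
$$P(h)+j+2\ge\frac{\tau_A}{C}\Big(\frac{\Delta_\theta}{2\tau_H}\Big)^{1/k}\ge c\,\tau_A.\tag{6}$$
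The last step uses $k\ge\ln\tau_A$, from (2). As $j=o(\tau_A)$ and $R\ge P(h)$, this proves part 2, and also part 1 in this range.

**Long horizons: $\tau_H>\tau_A/\ln\tau_A$.** Now $W\ge2n_0$, and (2) gives $k\ge2+4C_0/\ln\tau_A$. For $\tau_A\ge C^2$, we have $C^k\tau_A^{2-k}\le C^2e^{-2C_0}$. So for any given $c$ and $C$, a large $C_0$ ensures that
$$\tau_A\,(C/\tau_A)^k<c/\tau_A.\tag{7}$$

We may assume $R<\infty$. We will find an integer $m\le n_0$, numbers $G,\mu\ge0$, and a script for each $\theta\in\Theta_1$ with these properties:

- The script has length at most $n_0$ and residual mass at most $\mu$ after $h$.
- In the equilibrium, her first $m$ mismatches cost at least $K_\theta+G$ on every realization, discounted to the first of them.

*Case 1: $a$ is frequent.* Take $m=n_0$ and the script $(b,\text{plain}),(a,\text{cheapest protest})$. Then $K_\theta=\gamma_H\kappa_\theta$. By Lemma B.1, we may take $G=\min_\theta\kappa_\theta/\tau_H$ and $\mu=0$.

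*Case 2: $a$ is not frequent and $p_1=b$.* By Lemma B.2 with $i=0$, all type 2 users leave $p$ at the first step. Take $m=1$, the empty script, $G=\min_\theta\Delta_\theta$, and $\mu=0$.

*Case 3: $a$ is not frequent and $p$ begins with exactly $i\ge1$ copies of $a$.* Here $h$ is empty and $i<n_0$. Take $m=i$ and $G=0$. Give each type the cheaper of two scripts:

- $(a,\text{cheapest protest})$, which costs $\kappa_\theta$;
- the first $i+1$ items of $p$ with plain responses, which cost $\Delta_\theta\sum_{t<i}\gamma_H^t$.

If she responds plainly to the first $i$ items in the equilibrium, she pays the second amount. Otherwise she pays at least the first, by Lemma B.1. Lemma B.2 lets us take $\mu=C/\tau_H$.

In each case, call a type 1 user's mismatches after her first $m$ *late*. Let $P$ and $Q$ be the expected numbers of late mismatches, discounted from $h$ by $\gamma_A$ and $\gamma_H$ respectively. Then $P(h)\le P+m$, and each late mismatch costs at least $\Delta_\theta$.

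Sum Lemma 4.2 over $\Theta_1$ with weights $\lambda_\theta$, and apply Lemma B.3(1). This gives
$$G+\frac{P^k}{R^{k-1}}\ \le\ G+Q\ \le\ \tau_A\Big(\frac{C\,(P+1+\mu\tau_A)}{\tau_A}\Big)^k.\tag{8}$$

In Cases 1 and 2, we have $\mu=0$ and $G\ge c/\tau_A$. If $P\le1$, then (8) contradicts (7). So $P>1$, and (8) gives $R^{1-k}\le(2C)^k\tau_A^{1-k}$. Since $k\ge2$, it follows that $R\ge\tau_A/(2C)^2$.

In Case 3, all the mismatches counted in Lemma 4.1 are late. Hence $P\ge\gamma_A^i(D_2-B)\ge c$. Put $\rho:=\tau_A/\tau_H$, so that $2\le\rho\le k$. Then $P+1+\mu\tau_A\le C\rho P$, and (8) gives
$$R\ge\frac{\tau_A}{(C\rho)^{k/(k-1)}}\ge\frac{\tau_A}{2C^2\rho}=\frac{\tau_H}{2C^2}.$$
Here we used $\rho^{1/(k-1)}\le k^{1/(k-1)}\le2$. This completes part 1.

**Deterministic strategies.** Suppose $R<\infty$. Each type follows a single trajectory, so there is a latest type 1 mismatch. Say it occurs for type $\theta$, immediately after a history $g$. Lemma 4.2 applies at $g$, with $P(g)\le1$.

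For short horizons, the derivation of (6) applies at $g$ and gives a contradiction. For long horizons, there are three possibilities.

*She protests at this mismatch.* The script of Case 1 gives $\kappa_\theta/\tau_H\le\tau_H(C/\tau_A)^k$, contradicting (7).

*No type 2 user reaches $g$.* The empty script gives $\Delta_\theta\le\tau_H(C/\tau_A)^k$, again contradicting (7).

*She responds plainly and some type 2 user reaches $g$.* A history reached by both kinds of users contains no protest. Since $\theta$ has no later mismatch, her whole trajectory is $p$.

She can guarantee loss at most $|\Theta|\,r_\theta(b)$ as follows. Whenever $a$ is shown, she picks another type consistent with the history and makes the opposite engagement decision, without signaling. If no other type remains, she refuses. Each mismatch eliminates a type, and once she is alone the algorithm recommends $b$ forever.

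If $p$ were not sparse, her equilibrium loss would be at least $n_0\Delta_\theta/2>|\Theta|\,r_\theta(b)$. So $p$ is sparse. The probabilities in Lemma B.2 are then below one, and by determinism they are zero. Thus all type 2 users leave $p$ at its first $b$, and $g$ contains no $b$. The latest type 1 mismatch therefore precedes the first $b$ on $p$, which contradicts Lemma 4.1. ∎

### Proof of Theorem 5.2

Fix $\theta\in\Theta_1$. Let her use any strategy while the others follow the stated profile. Let $T$ be the step of the first $a$ on $p$, and put
$$\beta:=\sum_{t:\,p_t=b}\gamma_A^{t-1},\qquad\text{so that}\qquad 1-\gamma_A^{T-1}\le\beta/\tau_A.$$
Let $P'$ and $Q'$ be her expected numbers of mismatches after the first. They are discounted to step 1, by $\gamma_A$ and $\gamma_H$ respectively.

*The payment the algorithm requires.* Let $F\ge-B$ be the total surplus from one cheapest protest by each other type 1 user, weighted by the prior. The fallback earns at least $F-\lambda_\theta\ell_\theta(b)$. The algorithm's best response earns at most
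$$-D_2\beta+\gamma_A^{T-1}F+\lambda_\theta d_\theta(1+P').$$
Comparing the two gives
$$\lambda_\theta d_\theta P'\ge(D_2-B/\tau_A)\,\beta-\lambda_\theta\ell_\theta(a).$$
By Assumption 2, for large $\tau_A$,
$$\beta\ge1\quad\Longrightarrow\quad P'\ge c\beta.\tag{9}$$

*The outcome of the stated profile.* After a protest, all remaining users refuse $a$, so the algorithm recommends $b$ forever. Hence $P'=0$, and (9) forces $p_1=a$. After a plain response to this $a$, only type 2 users remain, and they receive $a$ forever. Type 2 users therefore have zero loss, and $\theta$ has loss $\kappa_\theta$.

*No deviation gives $\theta$ a smaller loss.* Put $j:=2-C_0/\ln\tau_A$. For large $\tau_A$, we have $j>1$, and (2) gives $\gamma_H\ge\gamma_A^j$. If $\beta\ge1$, then (9) and Lemma B.3(2) yield
$$Q'\ge c\,\tau_A(\beta/\tau_A)^j\ge c\,e^{C_0}\beta/\tau_A.\tag{10}$$

Suppose $a$ is not frequent. Then $p$ is sparse, so $\beta\ge\sum_{t=n_0}^{W-1}\gamma_A^t\ge c\tau_A$. The first inequality in (10) gives $L_\theta\ge\Delta_\theta Q'\ge c\tau_A>\kappa_\theta$.

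Suppose $a$ is frequent. We claim that
$$L_\theta\ge\gamma_H^{T-1}\kappa_\theta+\frac{\Delta_\theta}{2n_0}\,Q'.\tag{11}$$
This holds on each realization. If she protests at her first mismatch, it costs at least $\kappa_\theta$ and each later one costs at least $\Delta_\theta$. Otherwise, the extra $\Delta_\theta/2$ in Lemma B.1(2) covers mismatches $2$ through $n_0$, and each later one again costs at least $\Delta_\theta$.

If $T=1$, then (11) gives $L_\theta\ge\kappa_\theta$. If $T>1$, then $\beta\ge1$ and
$$1-\gamma_H^{T-1}\le1-\gamma_A^{2(T-1)}\le2\beta/\tau_A.$$
Combining this with (10) and (11), we get $L_\theta-\kappa_\theta\ge(c\,e^{C_0}-2\kappa_\theta)\,\beta/\tau_A$. This is nonnegative for large $C_0$. ∎

### Proof of Theorem 5.4

For large $\tau_A$, we have $N\ge2$, and there is a $q\in(0,1)$ with
$$\gamma_A\big(qD_1\tau_A-(1-q)B\big)=A-B.$$
In our profile nobody signals, and type 2 users refuse every $b$. Each type 1 user acts as follows.

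- If the first $N$ items are $b$, she responds plainly forever.
- If the first two items are $b,a$, she responds plainly forever with probability $q$. Otherwise she refuses every $a$.
- In all other cases, she refuses every $a$.

*The algorithm's response.* We discount surplus to step 1. Opening with $a$ is worth $-B$. Opening with $b$ gives $-A$ at once and separates the two kinds of users.

Facing type 1 at step 2, the algorithm earns $A-B$ by recommending $a$, by the choice of $q$. By (4), it earns the same amount by recommending $b$ through step $N$ and $a$ afterward. Recommending the first $a$ at one of steps $3,\dots,N$ earns a negative amount.

So the items tie at steps 1 and 2, and the tie-breaking rule produces the stated outcome.

*Type 2 deviations.* Whatever type 2 users do, opening with $a$ is worth at most $-B$. Opening with $b$ and then using the fallback is worth at least $-A+(A-B)=-B$. The first item is therefore still $b$. Since $r_\theta(b)=0$, a type 2 user loses at least $r_\theta(a)$, which is her loss in the stated profile.

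*Type 1 deviations.* In the stated profile, $L_\theta=\Delta_\theta\tau_H\gamma_H^N$. By (2), $k\ge1+C_0/\ln\tau_A$. Together with (4), this gives
$$\tau_H\gamma_H^{N-1}\le\tau_A(C/\tau_A)^k\le Ce^{-C_0/2}\le1.$$
Thus $L_\theta\le\gamma_H\Delta_\theta$, and a deviation that leads to a mismatch in the first two steps does not help.

Consider a deviation after which $p$ begins with $b,b$. Type 2 users contribute surplus at most $-A$. Each other type $\theta'\in\Theta_1$ contributes at most $\lambda_{\theta'}d_{\theta'}\tau_A\gamma_A^N$. By (3) and (4), type $\theta$ must contribute at least $\lambda_\theta d_\theta\tau_A\gamma_A^N$.

Let $x_t$ be her probability of a mismatch at step $t+1$, and put $z_t:=x_t-\mathbf 1\{t\ge N\}$. The last bound implies $\sum_t\gamma_A^tz_t\ge0$. We have $z_t\ge0$ for $t<N$ and $z_t\le0$ for $t\ge N$. Since $\gamma_H<\gamma_A$,
$$\sum_t\gamma_H^tz_t\ge\Big(\frac{\gamma_H}{\gamma_A}\Big)^N\sum_t\gamma_A^tz_t\ge0.$$
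Her loss is therefore at least $\Delta_\theta\sum_t\gamma_H^tx_t\ge\Delta_\theta\tau_H\gamma_H^N$, so the deviation does not help. ∎
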